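\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{examp}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}

\title{The Minimax Sample Complexity of Robust Pareto Set Identification With Correlated Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Pareto set identification (PSI) from contaminated bandit feedback when the arms are correlated. In each objective, the medians of the arms deviate from a known baseline by a vector in a known symmetric convex set, so linear and kernel models are special cases. Rewards may be skewed and need not have a mean. We show that the minimax sample complexity is governed by an experimental design problem in which a measurement counts only the part of the signal that exceeds the unavoidable bias $D$. Writing $H$ for the value of this problem, our algorithm reaches accuracy $2D+\alpha$ with $\tilde{\mathcal O}(H(\alpha/4)\log(1/\delta))$ samples in every model, even against an adversary who knows all future rewards. Our lower bounds match up to logarithms and a constant rescaling of $\alpha$. For $\alpha\ge D$ they match in every model, up to an additive single-arm term. For arbitrary $\alpha$, at least three objectives and a worst-case baseline, they match in every linear model with an intercept and in every model to which one unrelated arm is added. As consequences, we find the exact exponent of the number of arms in factorial designs, and we show that contamination gives a quadratic response surface in $p$ variables the nonparametric rate $\alpha^{-2-p/2}$.
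\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner spends samples on $K$ arms in order to find the good ones. When each sample measures $M$ objectives, there is usually no single best arm, and the learner looks for the arms that no other arm dominates. This is the Pareto set identification (PSI) problem \citep{auer}.

In many applications, each observation is replaced by an arbitrary value with some probability $\epsilon$. \citet{altschuler} show that the median of an arm can then be learned up to an unavoidable bias $D$, and they use this to identify a good arm. \citet{korkmaz} introduce the multi-objective problem. Their algorithm R-PSI returns arms that are within $2D+\alpha$ of the Pareto front and that cover the front to within $2D$. It takes $\mathcal O(\frac{K}{\alpha^2}\log\frac{MK}{\delta\alpha})$ samples and pulls every arm. They leave open what can be achieved in large problems with correlated arms, and they point in particular to skewed models, in which means and medians differ.

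Without contamination, correlations have been exploited for PSI through Gaussian processes \citep{epal} and linear models \citep{kone}. For a single objective, \citet{chen} bound the regret of linear contextual bandits under contamination, and \citet{zhong} use medians in linear bandits with symmetric heavy-tailed noise.

The closest line of work concerns misspecified bandits, where the mean rewards lie within a small uniform distance of a model. \citet{lattimore} show that $p$ linear features can amplify this distance by $\sqrt p$. They also give a feature-dependent complexity for noiseless estimation, and note that they have no corresponding lower bound for optimization. \citet{camilleri} and \citet{bogunovic} give upper bounds for kernels, and \citet{maran} reduce the amplification to polylogarithmic factors for many kernels. These methods average the observations, which is not possible under arbitrary contamination. They also multiply the bias by a factor, whereas the criterion of \citet{korkmaz} allows exactly $2D$.

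\begin{table}[t]
\centering\small
\caption{Position of this paper among related results.}\label{tab:comparison}
\begin{tabular}{lllll}
\toprule
\textbf{Work}&\textbf{Arms}&\textbf{Goal}&\textbf{Perturbation}&\textbf{Bias term}\\
\midrule
\citet{altschuler}&Unrelated&Best arm&Contamination&$2D$\\
\citet{korkmaz}&Unrelated&PSI&Contamination&$2D$\\
\citet{kone}&Linear&PSI&None&None\\
\citet{lattimore}&Linear&Best arm, regret&Misspecification&Amplified\\
\citet{camilleri}&Kernel&Best arm, regret&Misspecification&Amplified\\
\citet{maran}&Kernel&Best arm, regret&Misspecification&Amplified\\
\midrule
\textbf{This paper}&Symmetric convex&PSI&Contamination&$2D$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution and Comparison with Related Works}

We determine how much a given correlation structure is worth under contamination. Table~\ref{tab:comparison} compares the settings. Our results are the following.
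\begin{itemize}
\item We define a design complexity $H$, and give an algorithm that meets the criterion of \citet{korkmaz} with $\tilde{\mathcal O}(H(\alpha/4)\log(1/\delta))$ samples (Theorem~\ref{thm:upper}). It works in every symmetric convex model and against oblivious, prescient and malicious adversaries.
\item We prove two lower bounds that hold model by model (Theorems~\ref{thm:coarse} and~\ref{thm:fine}). They show that $H$ characterizes the minimax sample complexity, in the sense of Corollary~\ref{cor:char}.
\item We evaluate $H$ for factorial designs and for polynomial response surfaces (Corollaries~\ref{cor:cube} and~\ref{cor:poly}).
\end{itemize}

Two steps carry the proofs. The first converts contaminated medians into measurements that can be averaged, at a polylogarithmic cost and without enlarging $D$. It builds on randomized multilevel estimation \citep{rhee}, which \citet{blanchet} apply to quantiles of uncontaminated data. That method needs successive estimates to converge. An adversary can prevent this, and we restore convergence by nested clipping. The second step turns a dual solution of the design problem into a single Pareto instance, using randomized rounding \citep{raghavan} and the representation of a partial order by two linear orders \citep{dushnik}.

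Several other ingredients are adapted from earlier work. Our linear weights follow \citet{sacks} and \citet{donoho}. Sampling at random from a design and aggregating robustly follows \citet{camilleri}. The final selection rule is the identification test of \citet{korkmaz}. Our hard reward distribution extends the uniform example of \citet{altschuler}. Theorem~\ref{thm:coarse} is a statistical version of the observation of \citet{wasilkowski} that optimization over a symmetric convex class is about as hard as approximation.

\subsection{Organization}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:algorithm} presents the algorithm, and Section~\ref{sec:analysis} states the upper and lower bounds. Section~\ref{sec:explicit} works out two models, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Notation}\label{sec:notation}

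Let $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $[a\pm u]=[a-u,a+u]$. For vectors, $y\preceq z$ means that the inequality holds in each coordinate, and $y\prec z$ means that also $y\ne z$. Scalars are identified with constant vectors. For $f\in\R^K$, let $\osc(f)=\max_if_i-\min_if_i$. A \emph{design} is a probability vector $\lambda$ on $[K]$. We write $\langle c,f\rangle_\lambda=\sum_i\lambda_ic_if_i$ and $\|c\|_\lambda^2=\langle c,c\rangle_\lambda$. The empirical median of an even number of values is the midpoint of the two central ones.

\section{Problem Formulation}\label{sec:problem}

We use the feedback model of \citet{korkmaz}. Pulling arm $i\in[K]$ in round $n$ reveals
\[
\tilde Y^d_{i,n}=(1-B^d_{i,n})Y^d_{i,n}+B^d_{i,n}Z^d_{i,n},\qquad d\in[M],
\]
where $Y^d_{i,n}\sim F_i^d$, $B^d_{i,n}\sim\mathrm{Ber}(\epsilon)$ with $\epsilon\in(0,\frac12)$, and $Z^d_{i,n}$ is chosen by an adversary. We call the collection of all pairs $(Y^d_{i,n},B^d_{i,n})$ the \emph{table}. Different rounds of the table are independent, while entries of one round may be dependent. Let $m_i^d$ be the midpoint of the set of medians of $F_i^d$, and let $m_i=(m_i^d)_{d\in[M]}$. The Pareto set and the suboptimality gaps are
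\[
P^*=\{i:\nexists j,\ m_i\prec m_j\},\qquad \Delta_i=\max_{j\in P^*}\Big(\min_d(m_j^d-m_i^d)\Big)_+ .
\]

\subsection{Adversarial Contamination Models}

\emph{Oblivious adversary:} The law of each $Z^d_{i,n}$ is fixed in advance. The variables $Y^d_{i,n},B^d_{i,n},Z^d_{i,n}$ are independent, and so are different rounds.

\emph{Prescient adversary:} $B^d_{i,n}$ is independent of $Y^d_{i,n}$. The value $Z^d_{i,n}$ may depend on the whole table, on a private random seed, and on all actions and coin tosses of the learner up to round $n$.

\emph{Malicious adversary:} In addition, $B^d_{i,n}$ may be coupled with $Y^d_{i,n}$.

In every case, each new coin of the learner is independent of the table, the adversary's seed and the past.

\subsection{Unavoidable Bias}

Fix $\bar t\in(0,\frac12)$ and a non-decreasing function $R$ on $[0,\bar t]$. Following \citet{altschuler}, every $F_i^d$ lies in the class $C_{R,\bar t}$ of distributions whose $(\frac12\pm t)$-quantiles are within $R(t)$ of each median, for all $t\in[0,\bar t]$. In particular,
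\begin{equation}\label{eq:tails}
\Prob\big(Y^d_{i,n}>m_i^d+R(t)\big)\le\tfrac12-t,\qquad \Prob\big(Y^d_{i,n}<m_i^d-R(t)\big)\le\tfrac12-t .
\end{equation}
Let $h_\epsilon=\frac{\epsilon}{2(1-\epsilon)}$ for the first two adversaries and $h_\epsilon=\epsilon$ for the third, and suppose that $h_\epsilon<\bar t$. The unavoidable bias is $D=R(h_\epsilon)$. Put $\beta=(\bar t-h_\epsilon)^{-2}>4$, and assume that $\sigma>0$ satisfies
\begin{equation}\label{eq:sigma}
R(h_\epsilon+\gamma)\le D+\sigma\gamma\qquad\text{for }0\le\gamma\le\beta^{-1/2}.
\end{equation}
Both choices of $R$ in \citet{korkmaz}, the subgaussian one and the linear one, admit such a $\sigma$. We assume no symmetry and no moments.

\subsection{Correlated Arms}

A \emph{model} is a compact convex set $\F\subset\R^K$ with $\F=-\F$. Its radius is $L=\max_{f\in\F}\|f\|_\infty$. The learner is given $\F$ and a \emph{baseline} $b=(b_i^d)$, and knows that
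\[
f^d:=(m_i^d-b_i^d)_{i\in[K]}\in\F\qquad\text{for every }d\in[M].
\]
The baseline and the model play the roles of the prior mean and the kernel of a Gaussian process.

\begin{examp}\label{ex:models}
Unrelated arms correspond to $\F=[-L,L]^K$. A kernel model is a ball of a reproducing kernel Hilbert space, evaluated at the arms. A linear model is $\F=\mathcal V\cap[-L,L]^K$ for a subspace $\mathcal V$. It \emph{has an intercept} if $\mathcal V$ strictly contains the constant vectors. A model is \emph{split} if the arms form two groups and $\F=\F_1\times\F_2$, with both factors of radius at least $D$. A model is \emph{mirrored} if each arm $i$ has a partner $i'$ with $f_{i'}=-f_i$ for all $f\in\F$.
\end{examp}

Any model of radius at least $D$ becomes split when one unrelated arm, such as a control treatment, is added.

\subsection{Pareto Accuracy}

\begin{defn}[after \citealp{korkmaz}]\label{def:accuracy}
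Fix $\alpha>0$ and $\delta\in(0,1)$. An algorithm is \emph{Pareto accurate} if, in every environment allowed above, its output $P$ has both of the following properties with probability at least $1-\delta$.
\begin{enumerate}
\item Accuracy: $\Delta_i\le2D+\alpha$ for all $i\in P$.
\item Coverage: for each $j\in P^*$ there is $i\in P$ with $m_j-m_i\preceq2D$.
\end{enumerate}
The minimax sample complexity $N^*(\F,b)$ is the infimum, over Pareto accurate algorithms, of the worst-case expected number of pulls.
\end{defn}

\subsection{Design Complexity}

The adversary can hide a deviation of size $D$ at every arm. We therefore measure a deviation $f$ by its squared excesses,
\[
x_i(f)=(|f_i|-D)_+^2,\qquad e_\lambda(f)=\sum_i\lambda_ix_i(f).
\]

\begin{defn}\label{def:H}
For $\eta>0$, define $H(\eta)$ and $H^\circ(\eta)$ by
\begin{align}
1/H(\eta)&=\max_\lambda\ \inf\{e_\lambda(f):f\in\F,\ \|f\|_\infty>D+\eta\},\label{eq:H}\\
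1/H^\circ(\eta)&=\max_\lambda\ \inf\{e_\lambda(f):f\in\F,\ \osc(f)>2(D+\eta)\}.\label{eq:Hc}
\end{align}
A complexity is $0$ if no $f$ satisfies its constraint.
\end{defn}

Each infimum is concave and upper semicontinuous in $\lambda$, so the maxima are attained. Both complexities are non-increasing in $\eta$, and $H^\circ\le H$. If $H(\eta)>0$, then
\begin{equation}\label{eq:range}
L>D+\eta,\qquad \eta^{-2}\le H(\eta)\le K\eta^{-2}.
\end{equation}
The lower bound on $H$ follows by scaling $f$ until its norm is just above $D+\eta$. The upper bound follows from the uniform design.

\section{A Robust Learning Algorithm}\label{sec:algorithm}

Our algorithm, \emph{Design-based Robust PSI} (DR-PSI), is given in Algorithm~\ref{alg:main}. It estimates all $KM$ medians to within $D+\alpha/4$, including those of arms that it never pulls. Set $\eta=\alpha/4$. If $H(\eta)=0$, the baseline is already this accurate, so we put $\hat m=b$ and go directly to the identification step. Otherwise, let $\lambda$ attain \eqref{eq:H} and put $r=\frac12H(\eta)^{-1/2}$. The following lemma supplies weights that transfer information from the sampled arms to any arm $k$.

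\begin{lem}\label{lem:weights}
For each $k\in[K]$ there is $c^k\in\R^K$ such that
\begin{equation}\label{eq:weights}
\max_{f\in\F}\big|f_k-\langle c^k,f\rangle_\lambda\big|+D\sum_i\lambda_i|c_i^k|+r\|c^k\|_\lambda\le D+\eta .
\end{equation}
\end{lem}

The three terms account for approximation, contamination and noise. Finding $\lambda$ and each $c^k$ are convex problems. The remaining parameters are
\begin{gather*}
u_j=\sigma\beta^{-1/2}2^{-j/2},\qquad J=\min\{j\ge0:u_j\le r/2\},\qquad V=13(\sigma^2+L^2)(J+1),\qquad s=\lceil64V/r^2\rceil,\\
n_0=\min\{n\ge1:576Ks(J+1)^2n\le e^{n/(2\beta)}\},\qquad T=18s(J+1)n_0,\qquad Q=\lceil27\log(2KM/\delta)\rceil .
\end{gather*}

\begin{algorithm}[t]
\caption{DR-PSI}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\F,b,\alpha,\delta,D,\sigma,\beta$
\State \textbf{Design:} compute $\lambda$ and $c^1,\dots,c^K$
\For{blocks $q=1,\dots,Q$}
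 \For{$t=1,\dots,s$}
  \State Draw $I_t\sim\lambda$
  \State If this block has used at most $16s(J+1)n_0$ pulls, set $W_t\gets\textsc{Probe}(I_t)$; otherwise $W_t\gets0$
 \EndFor
 \State Pull arbitrary arms until the block has exactly $T$ rounds
 \State $\hat f^d_{k,q}\gets\frac1s\sum_{t=1}^sc^k_{I_t}W_t^d$ for all $k,d$
\EndFor
\State \textbf{Estimation:} $\hat m_k^d\gets b_k^d+\operatorname{median}(\hat f^d_{k,1},\dots,\hat f^d_{k,Q})$ for all $k,d$
\State \textbf{Identification:} \Return $P=\{i:\nexists j,\ \hat m_i+\alpha/2\preceq\hat m_j\}$
\Statex
\Procedure{Probe}{$i$}\Comment{all operations are coordinatewise}
 \State Pull $i$ for $n_0$ rounds; $\mu_0\gets(\text{empirical median})-b_i$; $W\gets\mu_0$; $j\gets0$
 \While{$j<J$ and a fresh fair coin shows heads}
  \State $j\gets j+1$; pull $i$ for $2^jn_0$ new rounds; $\hat\mu_j\gets(\text{their empirical median})-b_i$
  \State $\mu_j\gets$ the point of $[\mu_{j-1}\pm u_{j-1}]$ closest to $\hat\mu_j$
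  \State $W\gets W+2^j(\mu_j-\mu_{j-1})$
 \EndWhile
 \State \Return $W$
\EndProcedure
\end{algorithmic}
\end{algorithm}

To use \eqref{eq:weights}, we need on the order of $r^{-2}$ measurements, each with bias at most $D+r/2$. Under skewed noise, a plain empirical median may need on the order of $r^{-2}$ pulls to reach this bias, which would square the sample complexity. \textsc{Probe} instead takes a large batch only rarely and reweights the resulting correction. This alone is not enough, because the adversary can move consecutive medians by $2D$ and so inflate the variance. The clipping step forces the corrections to shrink, and it preserves the accuracy guarantee of each batch.

\section{Accuracy and Sample Complexity Analysis}\label{sec:analysis}

\subsection{Good Event}

Since the adversary knows the future, we define the good event through the table alone. A block is \emph{good for objective $d$} if the following holds for every arm $i$, every $j\in\{0,\dots,J\}$ and every run of $2^jn_0$ consecutive rounds in the block. Each of the two events
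\begin{equation}\label{eq:events}
\{B^d_{i,n}=1\text{ or }Y^d_{i,n}>m_i^d+D+u_j\},\qquad\{B^d_{i,n}=1\text{ or }Y^d_{i,n}<m_i^d-D-u_j\}
\end{equation}
occurs in fewer than half of the rounds of the run. The empirical median of such a run lies in $[m_i^d\pm(D+u_j)]$, whatever values the adversary chooses.

\begin{lem}\label{lem:good}
For each $d$, the blocks are good independently, each with probability at least $15/16$.
\end{lem}

\begin{lem}\label{lem:probe}
A probe uses $(J+1)n_0$ pulls in expectation and never more than $2sn_0$. Condition on the table, the adversary's seed and all earlier coins of the learner, including the choice of the probed arm $i$. If the block is good for $d$, then
\[
|\E W^d-f_i^d|\le D+r/2,\qquad \E(W^d)^2\le V .
\]
\end{lem}

\subsection{Main Results}

We begin with the upper bound.

\begin{thm}\label{thm:upper}
For every model, every baseline and each of the three adversaries, DR-PSI is Pareto accurate. Its number of pulls is at most
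\[
C\beta(\sigma^2+L^2)\,H(\alpha/4)\,\Lambda^3\log\frac{2KM}{\delta},\qquad\Lambda=\log\Big(e+\frac{K\beta(\sigma+L)}{\alpha}\Big),
\]
where $C$ is a universal constant.
\end{thm}

For the lower bounds we take $R(t)=\sigma t$, the linear case of \citet[Corollary~2]{korkmaz}, and write $\kappa=\sigma^2(1-2\bar t)^2/\pi$. They hold for each adversary with its own value of $D$. The hard environments are stationary, and the learner may know the shape of the noise.

\begin{thm}\label{thm:coarse}
Let $R(t)=\sigma t$ and $\delta<1/4$. For every model and every $M\ge1$,
\[
N^*(\F,0)\ge\frac\kappa4\Big(H(2D+2\alpha)-\frac4{\alpha^2}\Big)\log\frac1{4\delta}.
\]
\end{thm}

This bound does not capture the regime $\alpha\ll D$, in which the learner must nearly attain the unavoidable bias. There we use the fact that a Pareto problem can pose many separate comparisons at once.

\begin{thm}\label{thm:fine}
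Let $R(t)=\sigma t$, $\delta<1/4$ and $M\ge3$. For every model and every $\alpha>0$, there is a baseline $b$ such that
\[
N^*(\F,b)\ge\frac{\kappa\,H^\circ(\alpha/4)}{16(\log K+2)}\log\frac1{4\delta}.
\]
\end{thm}

In the next statement, $\lesssim$ hides factors that depend only on $\bar t$, $\beta$ and $L/\sigma$, and factors polylogarithmic in $K$, $M$ and $\sigma/\alpha$. Nothing else about the model is hidden.

\begin{cor}\label{cor:char}
Let $R(t)=\sigma t$ and $\delta\le1/8$.
\begin{enumerate}
\item[(a)] If $\alpha\ge D$, then for every model and every $M\ge1$,
\[
H(4\alpha)-\frac4{\alpha^2}\ \lesssim\ \frac{N^*(\F,0)}{\sigma^2\log(1/\delta)}\ \lesssim\ H(\alpha/4).
\]
\item[(b)] If $M\ge3$ and $\F$ is split, or is linear with an intercept, then for every $\alpha>0$,
\[
H(\alpha/2)\ \lesssim\ \frac{\sup_bN^*(\F,b)}{\sigma^2\log(1/\delta)}\ \lesssim\ H(\alpha/4).
\]
\item[(c)] If $M\ge3$ and $\F$ is mirrored, then the bounds in (b) hold with $H(\alpha/4)$ on both sides.
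\end{enumerate}
\end{cor}

The pulls of DR-PSI do not depend on the observations. Hence, in these cases, adaptive sampling improves the worst-case complexity by no more than the stated gaps.

\begin{rem}
For unrelated arms, \eqref{eq:range} and Theorem~\ref{thm:upper} recover the worst-case bound of \citet{korkmaz} up to logarithms when $L=\mathcal O(\sigma)$. For a linear model of dimension $p$, the theorem of \citet{kiefer} gives a design with $\|f\|_\infty^2\le p\|f\|_\lambda^2$ on $\mathcal V$. Since $e_\lambda(f)^{1/2}\ge\|f\|_\lambda-D$, we obtain $H(\eta)\le p/(D+\eta-D\sqrt p)^2$ whenever $D+\eta>D\sqrt p$. This is the familiar $\sqrt p$ amplification. Definition~\ref{def:H} also covers all finer accuracies, where this estimate gives nothing.
\end{rem}

\begin{rem}
Part (b) needs some hypothesis on the model. If $\F=\{f:\|f\|_1\le2D\}$, then $\osc(f)\le2D$ on $\F$, so the Pareto set of the baseline is a valid answer without any samples. Yet $H(\eta)=K/\eta^2$ for $\eta<D$.
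\end{rem}

\section{Explicit Rates}\label{sec:explicit}

In this section, $R(t)=\sigma t$, $\delta\le1/8$, $M\ge3$ and $L>D+\alpha/2$.

\subsection{Factorial Designs}

Suppose that the arms are the $K=2^p$ settings $z\in\{-1,1\}^p$ of $p$ binary options, such as compiler flags, and that their effects add up. Thus $\F=\{z\mapsto\theta^\top z:\|\theta\|_1\le L\}$. Let $S_p$ be a sum of $p$ independent uniform signs, and let $h_2$ be the binary entropy in bits.

\begin{cor}\label{cor:cube}
For $D+\eta<L$, we have $1/H(\eta)=\E\big((D+\eta)|S_p|/p-D\big)_+^2$. As $p\to\infty$ with the other parameters fixed,
\[
\sup_bN^*(\F,b)=K^{\,1-h_2\left(\frac{\alpha}{8D+2\alpha}\right)+o(1)} .
\]
\end{cor}

At $D=0$ the formula gives $H(\eta)=p/\eta^2$, which is logarithmic in $K$. Any fixed contamination level makes the complexity a power of $K$. The exponent is about $0.53$ at $\alpha=D$ and $0.19$ at $\alpha=4D$, whereas R-PSI has exponent $1$.

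\subsection{Response Surfaces}

Suppose that the arms form the grid $\{0,\frac1a,\dots,1\}^p$, such as a grid of doses. Let $\F$ be the linear model of polynomials of degree at most $q$, where $2\le q\le a$.

\begin{cor}\label{cor:poly}
For $D+\eta<L$, and up to constants that depend on $p$ and $q$,
\[
H(\eta)\asymp\eta^{-2}\min\{K,(1+D/\eta)^{p/2}\}.
\]
Hence $\sup_bN^*(\F,b)$ equals $\sigma^2\alpha^{-2}\min\{K,(1+D/\alpha)^{p/2}\}\log(1/\delta)$, up to these constants and the factors hidden in Corollary~\ref{cor:char}.
\end{cor}

The model has finitely many parameters, but on a fine grid it loses the parametric rate once $\alpha$ falls below $D$. The same estimate of $H$ holds for the unit ball of the squared exponential kernel, with constants that also depend on $D$ (Appendix~\ref{app:poly}).

\section{Conclusion}\label{sec:conclusion}

We showed that one design problem governs robust PSI with correlated arms. The upper bound holds for all symmetric convex models, skewed rewards and adversaries who know the future. The lower bounds match it in the cases of Corollary~\ref{cor:char}. Several questions remain. For $\alpha<D$, our matching bound uses three objectives and a worst-case baseline, and we have not characterized the complexity for a fixed baseline or for $M\le2$. We have also not optimized the logarithmic factors or the dependence on $L/\sigma$. Finally, combining the design with elimination may yield gap-dependent bounds.

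\begin{thebibliography}{99}\small
\bibitem[Altschuler et~al.(2019)]{altschuler} J.~Altschuler, V.-E.~Brunel and A.~Malek. Best arm identification for contaminated bandits. \emph{JMLR}, 20, 2019.
\bibitem[Auer et~al.(2016)]{auer} P.~Auer, C.-K.~Chiang, R.~Ortner and M.~Drugan. Pareto front identification from stochastic bandit feedback. \emph{AISTATS}, 2016.
\bibitem[Blanchet et~al.(2019)]{blanchet} J.~Blanchet, P.~Glynn and Y.~Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. Preprint, 2019.
\bibitem[Bogunovic and Krause(2021)]{bogunovic} I.~Bogunovic and A.~Krause. Misspecified Gaussian process bandit optimization. \emph{NeurIPS}, 2021.
\bibitem[Camilleri et~al.(2021)]{camilleri} R.~Camilleri, J.~Katz-Samuels and K.~Jamieson. High-dimensional experimental design and kernel bandits. arXiv:2105.05806, 2021.
\bibitem[Chen et~al.(2020)]{chen} S.~Chen, F.~Koehler, A.~Moitra and M.~Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. arXiv:2010.04157, 2020.
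\bibitem[Donoho(1994)]{donoho} D.~Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.
\bibitem[Dushnik and Miller(1941)]{dushnik} B.~Dushnik and E.~Miller. Partially ordered sets. \emph{Amer. J. Math.}, 63, 1941.
\bibitem[Kaufmann et~al.(2016)]{kaufmann} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\bibitem[Kiefer and Wolfowitz(1960)]{kiefer} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
\bibitem[Kone et~al.(2025)]{kone} C.~Kone, E.~Kaufmann and L.~Richert. Bandit Pareto set identification in a multi-output linear model. arXiv:2507.04255, 2025.
\bibitem[Korkmaz et~al.(2022)]{korkmaz} \.I.~O.~Korkmaz, E.~E.~Ceyani, K.~Bozgan and C.~Tekin. Robust Pareto set identification with contaminated bandit feedback. arXiv:2206.02666, 2022.
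\bibitem[Lattimore et~al.(2020)]{lattimore} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Maran and Szepesv\'ari(2026)]{maran} D.~Maran and C.~Szepesv\'ari. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
\bibitem[Piazzon and Vianello(2018)]{piazzon} F.~Piazzon and M.~Vianello. A note on total degree polynomial optimization by Chebyshev grids. \emph{Optim. Lett.}, 12, 2018.
\bibitem[Raghavan and Thompson(1987)]{raghavan} P.~Raghavan and C.~Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7, 1987.
\bibitem[Rhee and Glynn(2015)]{rhee} C.-H.~Rhee and P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
\bibitem[Sacks and Ylvisaker(1978)]{sacks} J.~Sacks and D.~Ylvisaker. Linear estimation for approximately linear models. \emph{Ann. Statist.}, 6, 1978.
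\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Wasilkowski(1984)]{wasilkowski} G.~Wasilkowski. Some nonlinear problems are as easy as the approximation problem. \emph{Comput. Math. Appl.}, 10, 1984.
\bibitem[Zhong et~al.(2021)]{zhong} H.~Zhong, J.~Huang, L.~Yang and L.~Wang. Breaking the moments condition barrier: No-regret algorithm for bandits with super heavy-tailed payoffs. arXiv:2110.13876, 2021.
\bibitem[Zuluaga et~al.(2016)]{epal} M.~Zuluaga, A.~Krause and M.~P\"uschel. $\epsilon$-PAL: An active learning approach to the multi-objective optimization problem. \emph{JMLR}, 17, 2016.
\end{thebibliography}

\appendix
\section{Appendix}

We use the minimax theorem of \citet{sion} in the following form. If a function is affine in each of two variables, which range over finite-dimensional convex sets of which one is compact, then its infimum and supremum can be exchanged.

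\subsection{Proof of Lemma~\ref{lem:weights}}

Let $S$ be the support of $\lambda$. We look for $c\in\R^S$ and extend it by zero. Let $\mathcal K$ be the compact convex set of triples $(f,g,v)$ with $f\in\F$, $g\in[-D,D]^S$, $v\in\R^S$ and $\|v\|_\lambda\le r$. Since $\F$ is symmetric, the left side of \eqref{eq:weights} equals
\[
\Phi(c)=\max_{(f,g,v)\in\mathcal K}\big[f_k-\langle c,f-g-v\rangle_\lambda\big].
\]
The function $\Phi$ is continuous and at least $r\|c\|_\lambda$, so it has a minimizer. By the minimax theorem,
\[
\min_c\Phi(c)=\sup\{f_k:(f,g,v)\in\mathcal K,\ f=g+v\text{ on }S\}.
\]
If $f=g+v$ on $S$, then $x_i(f)\le v_i^2$ on $S$, so $e_\lambda(f)\le r^2<1/H(\eta)$. By \eqref{eq:H}, this forces $\|f\|_\infty\le D+\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

The blocks occupy fixed disjoint sets of rounds, which gives independence. Put $\gamma_j=u_j/\sigma\le\beta^{-1/2}$. By \eqref{eq:tails} and \eqref{eq:sigma}, each of the two tail events for $Y^d_{i,n}$ in \eqref{eq:events} has probability at most $\frac12-h_\epsilon-\gamma_j$. For oblivious and prescient adversaries, each event in \eqref{eq:events} therefore has probability at most
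\[
\epsilon+(1-\epsilon)\big(\tfrac12-h_\epsilon-\gamma_j\big)=\tfrac12-(1-\epsilon)\gamma_j\le\tfrac12-\gamma_j/2 .
\]
For a malicious adversary, the union bound gives $\epsilon+\frac12-\epsilon-\gamma_j\le\frac12-\gamma_j/2$.

By Hoeffding's inequality, such an event occurs in at least half of the rounds of a given run with probability at most $\exp(-2^jn_0\gamma_j^2/2)=e^{-n_0/(2\beta)}$. There are at most $2K(J+1)T=36Ks(J+1)^2n_0$ choices of event, arm, level and run. By the definition of $n_0$, the union has probability at most $1/16$. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

Let $G$ be the last level that the probe reaches, so $\Prob(G\ge j)=2^{-j}$ for $j\le J$. The expected number of pulls is $\sum_{j=0}^J2^{-j}2^jn_0=(J+1)n_0$. If $J\ge1$, then $u_{J-1}>r/2$ and $u_0\le\sigma/2$ give
\begin{equation}\label{eq:J}
2^J<2\sigma^2/r^2\le s .
\end{equation}
Thus $2^J\le s$ for every $J\ge0$, and a probe uses fewer than $2^{J+1}n_0\le2sn_0$ pulls. In particular, a probe that is started would end inside its block even if it reached level $J$.

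Drop the superscript $d$. Under the conditioning in the lemma, consider the run of the probe in which every coin shows heads. It determines fixed numbers $\hat\mu_j$ and $\mu_j$ for $j\le J$, with $\hat\mu_0=\mu_0$. The adversary does not see future coins, so the actual probe computes these same numbers for $j\le G$. Consequently,
\[
\E W=\mu_0+\sum_{j=1}^J\Prob(G\ge j)\,2^j(\mu_j-\mu_{j-1})=\mu_J .
\]

Let $A=[f_i\pm D]$. The block is good, so $\operatorname{dist}(\hat\mu_j,A)\le u_j$ for every $j$. We claim that $\operatorname{dist}(\mu_j,A)\le u_j$ as well. This holds for $j=0$. If it holds for $j-1$, then $[\mu_{j-1}\pm u_{j-1}]$ contains a point $y\in A$. The projection $\mu_j$ lies between $\hat\mu_j$ and $y$, so it is no farther from $A$ than $\hat\mu_j$ is. This proves the claim, and hence $|\E W-f_i|\le D+u_J\le D+r/2$.

Finally, $|\mu_j-\mu_{j-1}|\le u_{j-1}$ and $D<L$ give
\[
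|W|\le L+D+u_0+u_0\sum_{j=1}^G2^{(j+1)/2}\le2L+5u_02^{G/2}.
\]
Since $\E2^G\le J+1$, we obtain $\E W^2\le8L^2+50u_0^2(J+1)\le V$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
|\hat m_k^d-m_k^d|\le D+\eta\qquad\text{for all }k,d.
\end{equation}
This is immediate if $H(\eta)=0$, so assume that $H(\eta)>0$.

\emph{One block.} Fix $k$ and $d$, and write $c=c^k$ and $f=f^d$. Condition on the table, the adversary's seed and the coins of earlier blocks, and suppose that block $q$ is good for $d$. Let $\xi_t=c_{I_t}W_t^d$, and let $\bar\xi_t$ be its conditional mean just before $I_t$ is drawn. Whether probe $t$ will be started is already determined at that time. If it will be, Lemma~\ref{lem:probe} gives
\[
|\bar\xi_t-f_k|\le|f_k-\langle c,f\rangle_\lambda|+\Big(D+\frac r2\Big)\sum_i\lambda_i|c_i|\le D+\eta-\frac r2\|c\|_\lambda .
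\]
The last step uses \eqref{eq:weights} and $\sum_i\lambda_i|c_i|\le\|c\|_\lambda$.

By Lemma~\ref{lem:probe}, the martingale differences $\xi_t-\bar\xi_t$ have second moments at most $V\|c\|_\lambda^2$. Chebyshev's inequality yields
\[
\Prob\Big(\Big|\frac1s\sum_t(\xi_t-\bar\xi_t)\Big|>\frac r2\|c\|_\lambda\Big)\le\frac{4V}{sr^2}\le\frac1{16},
\]
and this also holds trivially if $\|c\|_\lambda=0$. By Markov's inequality, some probe is skipped with probability at most $1/16$. Therefore $|\hat f^d_{k,q}-f_k|\le D+\eta$ with conditional probability at least $7/8$.

\emph{All blocks.} By Lemma~\ref{lem:good} and Hoeffding's inequality, at least $Q/5$ blocks fail to be good with probability at most $e^{-2Q(1/5-1/16)^2}\le e^{-Q/27}$. Now condition on the table and the adversary's seed. By the Azuma--Hoeffding inequality, at least $3Q/10$ blocks are good but inaccurate with probability at most $e^{-2Q(3/10-1/8)^2}\le e^{-Q/27}$. Outside these two events, more than half of the block estimates lie in $[f_k\pm(D+\eta)]$, and so does their median. A union bound over $k$ and $d$ proves \eqref{eq:uniform}.

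\emph{Accuracy and coverage.} Assume \eqref{eq:uniform}, and recall that $2\eta=\alpha/2$. If $i\in P$, then for every $j$ there is $d$ with $\hat m_j^d-\hat m_i^d<\alpha/2$, and so $m_j^d-m_i^d<2D+\alpha$. Thus $\Delta_i\le2D+\alpha$.

An arm in $P$ covers itself. Starting from $j\notin P$, move repeatedly to an arm whose estimate is larger by at least $\alpha/2$ in every objective. This process ends at some $i\in P$ with $\hat m_j+\alpha/2\preceq\hat m_i$. Then $m_j-m_i\preceq2D+2\eta-\alpha/2=2D$.

\emph{Number of pulls.} When $H(\eta)>0$, the algorithm makes $QT=18Qs(J+1)n_0$ pulls. By \eqref{eq:range} and \eqref{eq:J}, $J+1=\mathcal O(\Lambda)$. Since $L^2H(\eta)\ge1$, we have $s=\mathcal O((\sigma^2+L^2)H(\eta)\Lambda)$. It follows that $\log s=\mathcal O(\Lambda)$ and $n_0=\mathcal O(\beta\Lambda)$. Multiplying these bounds completes the proof. \qed

\subsection{Hard Environments}\label{app:hard}

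From now on, $R(t)=\sigma t$, so $D=\sigma h_\epsilon$.

\begin{lem}\label{lem:hard}
For each adversary, there are positive densities $\psi_\theta$, $\theta\in\R$, with the following properties. The adversary can produce observations with density $\psi_\theta$ from a reward distribution in $C_{R,\bar t}$ with median $\theta$, and
\[
\mathrm{KL}(\psi_0\|\psi_\theta)\le(|\theta|-D)_+^2/\kappa .
\]
\end{lem}

\begin{proof}
Let $\varphi(y)=\sigma^{-1}\exp(-(|y|-\sigma\bar t)_+^2/\kappa)$. Its integral is $2\bar t+\sqrt{\pi\kappa}/\sigma=1$, and its $(\frac12\pm t)$-quantiles are $\pm\sigma t$ for $t\le\bar t$. We use $\varphi(\cdot-\theta)$ as the reward density. We first find one density $\psi$ that the adversary can produce for all $|\theta|\le D$.

For the oblivious adversary, and hence also the prescient one, take
\[
\psi(y)=(1-\epsilon)\sigma^{-1}\exp\big(-(|y|-\sigma\bar t-D)_+^2/\kappa\big).
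\]
Its integral is $(1-\epsilon)(1+2h_\epsilon)=1$. For $|\theta|\le D$ we have $\psi\ge(1-\epsilon)\varphi(\cdot-\theta)$. The difference divided by $\epsilon$ is the required contamination density.

For the malicious adversary, take $\psi=\varphi$. Since $\varphi$ is even and unimodal with maximum $1/\sigma$, its total variation distance from $\varphi(\cdot-\theta)$ is at most $|\theta|/\sigma\le\epsilon$. Couple $Y\sim\varphi(\cdot-\theta)$ and $Z\sim\psi$ so that $\Prob(Y\ne Z)\le\epsilon$. Choose $B\sim\mathrm{Ber}(\epsilon)$ with $B=1$ whenever $Y\ne Z$. The observation then equals $Z$.

For general $\theta$, let $v=\operatorname{sign}(\theta)(|\theta|-D)_+$. Since $|\theta-v|\le D$, the adversary can produce $\psi_\theta:=\psi(\cdot-v)$. The function $U=-\log\psi$ is even and has a $(2/\kappa)$-Lipschitz derivative. For $X\sim\psi$, it follows that
\[
\mathrm{KL}(\psi_0\|\psi_\theta)=\E[U(X-v)-U(X)]\le-v\,\E U'(X)+v^2/\kappa=v^2/\kappa.\qedhere
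\]
\end{proof}

Each of the next two proofs uses stationary environments $\Prob_f$, indexed by $f\in\F$, in which one pull of arm $i$ has divergence $\mathrm{KL}(\psi_0\|\psi_{f_i})$ between $\Prob_0$ and $\Prob_f$. Fix a Pareto accurate algorithm with finite worst-case expected sample size. Let $N_i$ be its expected number of pulls of arm $i$ under $\Prob_0$, and let $N=\sum_iN_i$. Lemma~1 of \citet{kaufmann} states that, for every event $E$ determined at the stopping time,
\[
\sum_iN_i\,\mathrm{KL}(\psi_0\|\psi_{f_i})\ge\mathrm{kl}(\Prob_0(E),\Prob_f(E)),
\]
where $\mathrm{kl}$ is the divergence between Bernoulli laws. Since $\mathrm{kl}(y,z)\ge(1-y)\log\frac1{1-z}-\log2$, we obtain
\begin{equation}\label{eq:change}
\Prob_0(E)\le\tfrac12\ \text{ and }\ \Prob_f(E)\ge1-\delta\quad\Longrightarrow\quad\sum_iN_ix_i(f)\ge\frac\kappa2\log\frac1{4\delta}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:coarse}}

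In $\Prob_f$, let all objectives of arm $i$ be identical copies of one variable with median $f_i$ and observed density $\psi_{f_i}$. Then $\Delta_i=\max_jf_j-f_i$. Let $\hat\imath$ be the smallest element of $P$, or $1$ if $P$ is empty, and let $\nu$ be its law under $\Prob_0$. Define the design $\lambda_i=\frac12(\nu_i+N_i/N)$, with $\lambda=\nu$ if $N=0$.

We may assume that $H(2D+2\alpha)>4/\alpha^2$. Fix $H'$ strictly between these two numbers. By \eqref{eq:H} and symmetry, there is $f\in\F$ with $\max_if_i>3D+2\alpha$ and $e_\lambda(f)\le1/H'$. Let $E=\{f_{\hat\imath}>D+\alpha\}$. Coverage makes $P$ non-empty, and accuracy then implies $E$. Thus $\Prob_f(E)\ge1-\delta$. On the other hand, Markov's inequality gives
\[
\Prob_0(E)\le\frac{e_\nu(f)}{\alpha^2}\le\frac2{H'\alpha^2}\le\frac12 .
\]
By \eqref{eq:change},
\[
\frac\kappa2\log\frac1{4\delta}\le\sum_iN_ix_i(f)\le2Ne_\lambda(f)\le\frac{2N}{H'} .
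\]
Letting $H'$ increase to $H(2D+2\alpha)$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:fine}}

Write $H^\circ=H^\circ(\alpha/4)$, which we may assume is positive. Let $\mathcal A=\{f\in\F:\osc(f)>2D+\alpha/2\}$.

\emph{Step 1: A weighted family of hard deviations.} Apply the minimax theorem to \eqref{eq:Hc} and the convex hull of the vectors $(x_i(f))_{i\in[K]}$, $f\in\mathcal A$. It shows that the infimum of $\max_iy_i$ over this hull is $1/H^\circ$. Hence there is a finite family of vectors $f\in\mathcal A$, with weights $w_f\ge0$, such that
\begin{equation}\label{eq:dual}
\sum_fw_f=H^\circ/2,\qquad\sum_fw_fx_i(f)\le1\quad\text{for every }i .
\end{equation}
Replacing $f$ by $-f$ where needed, we can choose an arm $i_f$ with $f_{i_f}=\|f\|_\infty$. Let $j_f$ be an arm that minimizes $f$. Then
\[
f_{i_f}-f_{j_f}>2D+\alpha/2,\qquad t_f:=x_{i_f}(f)=\max_ix_i(f)>0 .
\]

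\emph{Step 2: Rounding.} By \eqref{eq:dual}, $\sum_{f:i_f=k}w_ft_f\le1$ for every arm $k$. Independently for each $k$, select at most one $f$ with $i_f=k$, giving $f$ the probability $w_ft_f$. Define the loads
\[
\ell_i=\sum_{f\text{ selected}}x_i(f)/t_f .
\]
Each $\ell_i$ is a sum of independent $[0,1]$-valued variables, one for each $k$, and $\E\ell_i\le1$ by \eqref{eq:dual}. The inequality $e^y\le1+(e-1)y$ on $[0,1]$ gives $\E e^{\ell_i}\le e^{e-1}$. By Jensen's inequality,
\[
\E\max_i\ell_i\le\log\sum_i\E e^{\ell_i}<\log K+2 .
\]

Next, color each arm red or blue by an independent fair coin. Let $\mathcal S$ consist of the selected $f$ for which $i_f$ is red and $j_f$ is blue. Then $\E\sum_{f\in\mathcal S}1/t_f=\frac14\sum_fw_f=H^\circ/8$. Comparing the two expectations, we can fix an outcome for which
\begin{equation}\label{eq:round}
\sum_{f\in\mathcal S}\frac1{t_f}>\frac{H^\circ}{8(\log K+2)}\max_i\ell_i .
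\end{equation}
In particular, $\mathcal S$ is non-empty and $\max_i\ell_i>0$.

\emph{Step 3: The baseline.} For $f\in\mathcal S$, call $i_f$ a leaf and $j_f$ its center. The leaves are distinct and red, and the centers are blue. So the arms split into disjoint stars, where every unused arm counts as a center without leaves.

List all arms twice. The first list goes through the stars in some order, and within each star gives the leaves in some order followed by the center. The second list reverses the order of the stars and the order of the leaves in each star, but still puts each center after its leaves. Then $j$ comes after $i$ in both lists if and only if $i$ is a leaf with center $j$.

Let $b_i^2$ and $b_i^3$ be $2D+2\alpha$ times the positions of $i$ in the two lists, and let $b_i^d=b_i^3$ for $d>3$. Let $b_i^1=\alpha/2$ for blue arms and $b_i^1=0$ for red arms. This baseline does not depend on the algorithm.

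In $\Prob_f$, let the objectives be independent. The first objective of arm $i$ has median $b_i^1+f_i$ and observed density $\psi_{f_i}(\cdot-b_i^1)$. Each objective $d\ge2$ has median $b_i^d$ and observed density $\psi_0(\cdot-b_i^d)$.

\emph{Step 4: Each leaf requires a test.} Fix $f\in\mathcal S$, and write $i=i_f$ and $j=j_f$.

Under $\Prob_f$, we have $m_i^1-m_j^1>2D$. Arm $i$ also exceeds every arm outside $\{i,j\}$ by more than $2D$ in objective $2$ or $3$. So $i$ is Pareto optimal and only $i$ covers it. Hence $\Prob_f(i\in P)\ge1-\delta$.

Under $\Prob_{-f}$, we have $m_j^d-m_i^d>2D+\alpha$ for every $d$. Arm $j$ is Pareto optimal, because no arm follows it in both lists. So $\Delta_i>2D+\alpha$, and $\Prob_{-f}(i\notin P)\ge1-\delta$.

One of the events $\{i\in P\}$ and $\{i\notin P\}$ has probability at most $\frac12$ under $\Prob_0$. Since $f$ and $-f$ have the same excesses, \eqref{eq:change} gives $\sum_kN_kx_k(f)\ge\frac\kappa2\log\frac1{4\delta}$ in either case. Dividing by $t_f$ and summing over $\mathcal S$, we obtain
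\[
N\max_k\ell_k\ge\sum_kN_k\ell_k\ge\Big(\sum_{f\in\mathcal S}\frac1{t_f}\Big)\frac\kappa2\log\frac1{4\delta}.
\]
The theorem now follows from \eqref{eq:round}. \qed

\subsection{Proof of Corollary~\ref{cor:char}}

All upper bounds come from Theorem~\ref{thm:upper}. The lower bound in (a) follows from Theorem~\ref{thm:coarse}, since $2D+2\alpha\le4\alpha$. In a mirrored model, $\osc(f)=2\|f\|_\infty$, so $H^\circ=H$ and (c) follows from Theorem~\ref{thm:fine}.

For (b), it suffices to show that $H^\circ(\eta)\ge H(2\eta)$. Take $f\in\F$ with $\rho:=\|f\|_\infty>D+2\eta$, and assume by symmetry that $\max_if_i=\rho$. We construct $g\in\F$ with maximum $\rho$, minimum at most $-D$, and $x_i(g)\le x_i(f)$ for all $i$. Then $\osc(g)>2(D+\eta)$ and $e_\lambda(g)\le e_\lambda(f)$ for every $\lambda$, which proves the inequality.

In a split model, keep $f$ on a group where it attains $\rho$. On the other group, use a vector of that factor with supremum norm $D$ and minimum $-D$. Such a vector exists by scaling and symmetry.

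In a linear model with an intercept, there are three cases.
\begin{itemize}
\item If $\min_if_i\le-D$, take $g=f$.
\item If $f$ is constant, take any $g\in\mathcal V$ with maximum $\rho$ and minimum $-D$.
\item Otherwise, take $g=\rho-\tau(\rho-f)$, where $\tau>1$ makes the minimum of $g$ equal to $-D$.
\end{itemize}
In the last two cases, $-D\le g_i\le f_i\le\rho\le L$ for all $i$. Hence $g\in\F$ and $x_i(g)\le x_i(f)$. \qed

\subsection{Proof of Corollary~\ref{cor:cube}}

Put $\rho=D+\eta$ and $\Gamma(\rho)=\E(\rho|S_p|/p-D)_+^2$. For the uniform design, $e_\lambda$ is a convex function of $\theta$. It is invariant under sign changes and permutations of the coordinates, and non-decreasing along rays. Given $\theta$ with $\|\theta\|_1>\rho$, make its entries non-negative and average over permutations. This shows that $e_\lambda\ge\Gamma(\rho)$, so $1/H(\eta)\ge\Gamma(\rho)$.

Conversely, fix any design and any $\rho'\in(\rho,L]$. Let $\theta$ have independent uniform entries $\pm\rho'/p$. The corresponding function has supremum norm $\rho'$, and the expectation of $e_\lambda$ is $\Gamma(\rho')$. Letting $\rho'\downarrow\rho$ gives $1/H(\eta)\le\Gamma(\rho)$.

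Let $t=D/\rho\in(0,1)$. For every $\zeta>0$,
\[
\rho^2\zeta^2\,\Prob(S_p/p\ge t+\zeta)\le\Gamma(\rho)\le2\rho^2\,\Prob(S_p/p\ge t).
\]
The standard binomial estimate $\Prob(S_p/p\ge y)=2^{-p(1-h_2((1-y)/2))+o(p)}$ holds for each $y\in(0,1)$. Letting $\zeta\downarrow0$ after $p\to\infty$, we get $H(\eta)=K^{1-h_2((1-t)/2)+o(1)}$. For $\eta=\alpha/4$ we have $(1-t)/2=\alpha/(8D+2\alpha)$. The model is mirrored, so Corollary~\ref{cor:char}(c) completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}\label{app:poly}

Put $\rho=D+\eta$. The positive constants $c$ and $C$ depend only on $p$ and $q$.

\emph{Upper bound.} We use a standard mesh argument; see, for example, \citet{piazzon}. By scaling, it suffices to bound $e_\lambda(f)$ from below when the maximum of $|f|$ on the grid is $\rho$. Each axis contains $q+1$ grid points at mutual distance at least $1/(2q)$. Lagrange interpolation at these points shows that the second derivatives of $f$ are at most $C\rho$ in absolute value on $[0,1]^p$.

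Let $w=c\sqrt{\eta/\rho}\le1$. If $w<1/a$, then $K\le(2/w)^p$, and \eqref{eq:range} already gives the bound. Otherwise, choose a product subgrid $S$ that contains the corners, has gaps at most $w$, and satisfies $|S|\le(4/w)^p$. Multilinear interpolation from $S$ has error at most $C\rho w^2$, which is at most $\eta/2$ for small $c$. The interpolated values are convex combinations of values on $S$, so $|f|\ge D+\eta/2$ somewhere on $S$. The uniform design on $S$ therefore gives $H(\eta)\le4|S|/\eta^2$. Together with \eqref{eq:range}, this proves the upper bound.

\emph{Lower bound.} Choose $\eta'\in(\eta,2\eta]$ with $\rho'=D+\eta'\le L$. For each grid point $z$, let
\[
f^z(y)=\rho'\big(1-\|y-z\|_2^2/p\big).
\]
This function lies in $\F$, is non-negative, and has maximum $\rho'>D+\eta$. Its squared excess at $y$ is at most $4\eta^2$, and is zero unless $\|y-z\|_2^2<2p\eta/\rho$. For fixed $y$, the fraction of grid points $z$ that satisfy this condition is at most $C\max\{1/K,(\eta/\rho)^{p/2}\}$. Averaging over $z$ shows that, for every design, some $z$ has
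\[
e_\lambda(f^z)\le C\eta^2\max\{1/K,(\eta/\rho)^{p/2}\}.
\]
This proves the estimate of $H$. The model has an intercept, so Corollary~\ref{cor:char}(b) gives the sample complexity.

\emph{The squared exponential kernel.} Functions in the unit ball of the kernel $e^{-\|y-z\|_2^2/2}$ have second derivatives bounded by $\sqrt3\le(\sqrt3/D)\rho$. The functions $f^z(y)=\rho'e^{-\|y-z\|_2^2/2}$ lie in this ball when $\rho'\le L=1$, and they satisfy $0\le f^z(y)\le\rho'(1-c\|y-z\|_2^2)$ on the cube. Both estimates of $H$ therefore carry over, with constants that depend on $p$ and $D$. \qed

\end{document}
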